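# Insured Adaptive Refresh: Optimal Anytime-Valid Monitoring without a Calibration Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

A conformal prediction service that is recalibrated many times needs one false-alarm guarantee for its whole life. Dubey and Huo (2026) prove the bound $\delta_e+\delta_{\rm cal}$ when the failure probabilities of all certificates sum to at most $\delta_{\rm cal}$. With calibration blocks of fixed size, this condition drives the certified miss rates to one. We remove it. Our monitor insures each certificate against failure and pays the premium out of its own wealth. The result is an e-process under arbitrary history-dependent refreshes, so its false-alarm probability is at most $\delta$, with no calibration term. The theorem of Dubey and Huo is a special case. When attempts do not overlap, the construction yields every valid alarm based on attempts and misses. For a fixed certificate design, one tuning-free monitor attains the optimal first-order detection delay against every compact convex class of post-change behavior with finite positive information. It also attains the exact detection boundary, a weighted average of the certificate's quantiles. Under periodic refresh this boundary is the conformal miss rate itself, at every block size.

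## 1 Introduction

**Motivating application.** A federated retrieval-augmented question-answering service returns a set of candidate answers, and it *misses* when the set omits the true one. Its operator replaces the model, retriever or corpus from time to time and calibrates each replacement on new labeled questions. The operator also watches the misses continuously and wants an alarm when they exceed what calibration can explain.

**The challenge.** Every calibration block can be unlucky. Dubey and Huo (2026), cited below as [DH], give attempt $r$ an *allowance* that bounds its miss rate except with probability $\gamma_r$. They bet against the allowances with a wealth process $E_t$ and prove
$$
\sum_r\gamma_r\le\delta_{\rm cal}\quad\Longrightarrow\quad \mathbb P\Big(\sup_tE_t\ge1/\delta_e\Big)\le\delta_e+\delta_{\rm cal}. \tag{1}
$$
Summability forces $\gamma_r\to0$. With blocks of 100 questions and a target miss rate of $.10$, their allowance is $.286$ at the hundredth attempt and tends to one. They show that (1) is tight, so progress requires a different process.

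**Problem formulation.** We ask for a lifetime false-alarm guarantee when the certificates do not become more reliable over time. We then ask how sensitive such an alarm can be.

**State of the art.** To our knowledge, (1) and a refinement in [DH] that subtracts $\delta_e\delta_{\rm cal}$ are the best guarantees for adaptively refreshed certificates. Shaer et al. (2026) and Kuang and Xia (2026) handle calibration error for one fixed block. Gauthier et al. (2025) avoid a union bound over blocks when each block serves one test point. Appendix B compares these and other works.

**What we propose.** The monitor tracks what its wealth would be for each possible quality of the calibration blocks. Before a block is drawn, it buys a fairly priced contract that pays more when the block is worse. It reports its wealth in the least favorable case. We call this *insured wealth*. Winnings from earlier epochs pay for later contracts, so no finite budget is used up.

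**Advantages of the proposed method.** The simplest instance keeps the certificates, bets and protocol of [DH]. Let $E_{r,t}$ be the part of their wealth earned under attempt $r$, and choose a cap $\kappa_r\ge1$ before that attempt. Then
$$
\mathbb P\bigg(\sup_t\ \prod_{r\text{ opened by }t}\frac{\min\{E_{r,t},\kappa_r\}}{1-\gamma_r+\gamma_r\kappa_r}\ \ge\ \frac1\delta\bigg)\le\delta, \tag{2}
$$
even when $\sum_r\gamma_r=\infty$. Other contracts use the whole Beta law of a conformal certificate. With blocks of size $n$ and epochs of $L$ queries, they detect an excess $\varepsilon$ over the conformal miss rate, starting after attempt $\nu$, within
$$
(1+o(1))\,\frac1{2\varepsilon^2}\Big(\frac1{n+1}+\frac1L\Big)\log\frac{\nu+1}\delta
$$
epochs on average. The block size $n$ stays fixed however small $\varepsilon$ or $\delta$ is.

**What is borrowed and what is new.** The deployment model is that of [DH]. Infima of martingales, capped likelihood ratios, growth-rate duality and start-time mixtures are known tools, credited in Appendix B. The budget-free composition theorem, its converse, and the optimal delay and boundary for adaptive refresh are new.

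**Single-block tests cannot simply be multiplied.** Averaged over its block, a conformal predictor misses its first query with a known probability $\alpha$. Suppose scores are uniform, so that the threshold reveals the true miss rate. Let the operator discard the better half of the attempts and serve one query with each of the others. Nothing has drifted, yet the served misses are i.i.d. with mean above $\alpha$. A small constant bet against $\alpha$ then alarms with probability one. A valid composition has to charge for this selection.

**Organization.** Section 2 gives the model and Section 3 the method. Section 4 states the guarantees, and Section 5 compares them with (1). Appendix A contains the remaining proofs.

## 2 Problem formulation

**Steps and information.** A deployment is a sequence of steps $i=1,2,\dots$, each of which opens a calibration attempt or serves a query. The filtration $(\mathcal G_i)$ is such that $\mathcal G_{i-1}$ holds the whole history before step $i$, including the type of that step and all choices made for it. In [DH] this field is written $\mathcal H_r$ before an attempt and $\mathcal F_t^{\rm pre}$ before a query.

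Let $R_i$ be the number of attempts opened by step $i$. A query at step $i$ is served by an attempt $r_i$, chosen beforehand, and produces a $\mathcal G_i$-measurable miss $M_i\in\{0,1\}$. The *record* $W_{r,i}$ is the string of miss indicators produced by attempt $r$ up to step $i$. Records lie in the set $\mathcal W$ of finite binary strings, and a discarded attempt has the empty record $\varnothing$. We write $|w|$ for the length of $w$ and $S(w)$ for its number of ones.

**Graded certificates.** An attempt $r$ opened at step $i$ has a *grade* $U_r\in[0,1]$ and a $\mathcal G_{i-1}$-measurable *certificate law* $\pi_r$ such that
$$
\mathbb P(U_r>y\mid\mathcal G_{i-1})\le\pi_r\big((y,1]\big)\qquad\text{for all }y. \tag{3}
$$
An attempt must be *completed* before it serves a query. The history determines which attempts are complete, and also their grades. Our monitors never use the grades, but the operator's decisions may depend on them.

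**The deployment null.** A *null deployment* satisfies (3) and, at each query,
$$
\mathbb E[M_i\mid\mathcal G_{i-1}]\le b_i\vee U_{r_i}. \tag{4}
$$
Here $b_i\in[0,1)$ is a $\mathcal G_{i-1}$-measurable tolerance. There are two main examples.

* *Binary certificates.* Let $U_r$ indicate that certificate $r$ is wrong, let $\pi_r=\mathrm{Bern}(\gamma_r)$, and let $b_i>0$ be the allowance. Then (3) and (4) are the hypotheses of (1), without summability.
* *Order-statistic certificates.* Let the threshold be the $k$-th smallest of $n$ conditionally i.i.d. scores with distribution function $F$, and let $U_r$ be the probability that a new score from $F$ exceeds it. Writing the scores as $F^{-1}(\xi_j)$ with uniform $\xi_j$ gives $U_r\le1-\xi_{(k)}$. So (3) holds with $\pi_r=\mathrm{Beta}(n+1-k,k)$ (Vovk, 2012). Suppose each deployed score has conditional law $F$, which is the *stability assumption* of [DH]. Then (4) holds for every tolerance, including zero.

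A constant tolerance $b$ can be absorbed by replacing $U_r$ with $b\vee U_r$ and $\pi_r$ with its image.

**Timing.** In general, attempts may overlap with each other and with queries, as happens when blocks are drawn from live traffic. A deployment is *sequential* if each attempt is completed before the next step. This is the timing of Algorithm 1 in [DH], and it allows returns to earlier attempts.

A sequential deployment is *consecutive* if it has infinitely many attempts, all with the same law $\pi$ and with $b_i=0$, and every query is served by the latest attempt. It is then described by its final records $W_1,W_2,\ldots\in\mathcal W$.

## 3 Proposed method: insured wealth

### 3.1 Keep one balance for each possible sequence of grades

An *account* is a sequence of nonnegative functions $V_i(x)$, $x\in[0,1]^{\mathbb N}$, with $V_0\le1$. Each $V_i$ is $\mathcal G_i\otimes$Borel measurable, and
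$$
V_i(x)\le V_{i-1}(x)+
\begin{cases}
g_i(x,x_r)-\int g_i(x,y)\,\pi_r(dy)&\text{if step $i$ opens attempt }r,\\[2pt]
s_i(x)\,(M_i-b_i\vee x_{r_i})&\text{if step $i$ is a query.}
\end{cases} \tag{5}
$$
The *contract* $g_i(x,y)$ is nondecreasing in $y$. Both it and the *stake* $s_i(x)$ are nonnegative, $\mathcal G_{i-1}\otimes$Borel measurable, and bounded by a finite $\mathcal G_{i-1}$-measurable $B_i$. Both depend on $x$ only through attempts completed before step $i$.

An *insured wealth* is an adapted process $\bar E_i\ge0$ such that, for some account, $\bar E_i\le V_i(x)$ for all $i$ and $x$.

### 3.2 Price each attempt before calibrating it

We use two kinds of factor for a single attempt.

**Capped factors.** For binary certificates, take any $\mathcal G_{i-1}$-measurable bets $\lambda_i\in[0,1/b_i]$ and a cap $\kappa_r\in[1,\infty)$ fixed before attempt $r$. Put
$$
E_{r,i}=\prod_{\text{queries }j\le i:\ r_j=r}\{1+\lambda_j(M_j-b_j)\},\qquad e_{r,i}=\frac{\min\{E_{r,i},\kappa_r\}}{1-\gamma_r+\gamma_r\kappa_r}.
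$$
The wealth in (1) is $E_i=\prod_rE_{r,i}$.

**Priced factors.** Now let $b_i=0$. A *payoff* is a function $h:\mathcal W\to(0,\infty)$ that depends only on the truncation of $w$ to its first $L$ symbols, for some $L$. For $x\in[0,1]$, set $v_x(w)=h(w)$ if $|w|\ge L$, and otherwise
$$
v_x(w)=\max\big\{h(w),\ v_x(w0),\ (1-x)v_x(w0)+x\,v_x(w1)\big\}. \tag{6}
$$
The *price* of $h$ is
$$
\Pi_\pi(h)=\int v_x(\varnothing)\,\pi(dx).
$$
It is the largest mean payoff available under the null to an operator who knows the grade and may end the epoch at any moment. For a payoff $h_r$ chosen before attempt $r$, put $e_{r,i}=h_r(W_{r,i})/\Pi_{\pi_r}(h_r)$.

### 3.3 Mix over payoffs and starting attempts

Fix a menu of payoffs $h^{(1)},h^{(2)},\dots$ with weights $\beta_j>0$ that sum to one. The weights
$$
\omega_m=\frac1{\log(m+e-1)}-\frac1{\log(m+e)}\ \ge\ \frac1{(m+e)\log^2(m+e)},\qquad m\ge1,
$$
also sum to one. The monitor is
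$$
E^\star_i=\sum_{m\ge1}\sum_j\omega_m\beta_j\prod_{r=m}^{R_i}\frac{h^{(j)}(W_{r,i})}{\Pi_{\pi_r}(h^{(j)})}, \tag{7}
$$
where an empty product is one. It alarms when $E^\star_i\ge1/\delta$. The menu is *full* if it contains all of the countably many rational-valued payoffs. With a full menu the monitor needs no knowledge of the refresh policy, the change or the horizon.

## 4 Theoretical guarantees

Theorem 4.1 proves validity, and Theorem 4.3 is its converse. Theorems 4.4 and 4.6 determine how fast a change can be detected and how small it can be.

### 4.1 The composition theorem

**Theorem 4.1 (Budget-free composition).** *In every null deployment, every insured wealth satisfies $\mathbb E[\bar E_\tau\mathbf 1\{\tau<\infty\}]\le1$ for all $(\mathcal G_i)$-stopping times $\tau$. Consequently, for every $\delta\in(0,1)$,*
$$
\mathbb P\Big(\sup_i\bar E_i\ge1/\delta\Big)\le\delta .
$$
*The same holds for countable convex combinations of insured wealths.*

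**Why it holds: the balance at the true grades cannot gain on average.** Condition (3) controls the contracts and (4) controls the stakes. The reported wealth lies below that balance, whichever grades are the true ones.

**Corollary 4.2 (Three ways to finance the certificates).**

(a) *Fixed reserve. For binary certificates with $\sum_r\gamma_r\le\delta_{\rm cal}$, the process $\min\{\delta_eE_i,1\}/(\delta_e+\delta_{\rm cal})$ is an insured wealth. This gives (1).*

(b) *Full reinvestment. In a sequential deployment, the product $\prod_{r\le R_i}e_{r,i}$ of capped factors, or of priced factors, is an insured wealth. Hence (2) holds, and $\mathbb P(\sup_iE^\star_i\ge1/\delta)\le\delta$ under the null.*

(c) *Overlapping attempts. Under any timing, call an attempt retired once it has been withdrawn for good. Before step $i$ opens attempt $r$, choose $c_r\ge0$ with*
$$
\sum_{s\le r}c_s\le1+\sum_{s\text{ retired}}c_s\,e_{s,i-1}.
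$$
*Then $1+\sum_{r\le R_i}c_r(e_{r,i}-1)$ is an insured wealth.*

**Why it matters: the calibration budget is one particular contract.** In (a), each certificate is insured for the entire alarm threshold, out of a reserve that is never refilled. This is the source of the summability condition. In (b) and (c), each attempt is insured only for what it can win.

### 4.2 Every valid alarm is an insured alarm

Restrict the certificate laws and tolerances to arbitrary countable sets. The *transcript* $z_i$ lists the first $i$ steps, recording $\pi_r$ for an opening and $(r_j,b_j,M_j)$ for a query. An *alarm rule* is a set $\mathsf A$ of finite transcripts that is closed under extension. It has *level* $\delta$ if $\mathbb P(\exists i:z_i\in\mathsf A)\le\delta$ in every sequential null deployment.

**Theorem 4.3 (Completeness).** *An alarm rule $\mathsf A$ has level $\delta$ if and only if $\mathbf 1\{z_i\in\mathsf A\}/\delta$ is an insured wealth in every sequential deployment. The account can be taken to be one fixed function of the transcript and $x$.*

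In this setting, therefore, no composition theorem can justify an alarm that Theorem 4.1 does not.

### 4.3 One monitor attains the optimal delay

Sections 4.3 and 4.4 concern consecutive deployments. Let $\mathcal N$ be the set of laws of a finite or infinite record generated as follows. Draw $x\sim\pi$. At each current record $w$, either stop or append a symbol that equals one with probability at most $x$. All probabilities may depend measurably on $(x,w)$.

Let $\mathcal Q$ be a nonempty convex set of laws on $\mathcal W$ that is compact in total variation. A single law is an example. Define
$$
I(\mathcal Q)=\inf_{Q\in\mathcal Q,\ P\in\mathcal N}\mathrm{KL}(Q\,\|\,P).
$$
A *change after attempt $\nu$* means that the null holds for the first $\nu$ attempts and that, for each $r>\nu$, the law of $W_r$ given the earlier records lies in $\mathcal Q$. Epoch lengths, discards and miss rates may all depend on the past. Let $T$ be the number of attempts opened when a rule alarms, and put
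$$
D_H(T)=\sup_{0\le\nu<H}\ \sup_{\text{changes after }\nu}\ \mathbb E[T-\nu\mid T>\nu].
$$
Write $T^\star$ for the value of $T$ under the monitor (7).

**Theorem 4.4 (Optimal delay).** *Let the menu be full. For every such $\mathcal Q$ with $0<I(\mathcal Q)<\infty$, as $H/\delta\to\infty$ with $\delta\le1/2$,*
$$
D_H(T^\star)\ \sim\ \inf_{T\text{ of level }\delta}D_H(T)\ \sim\ \frac{\log(H/\delta)}{I(\mathcal Q)} .
$$
*If $I(\mathcal Q)=0$, there is a $Q\in\mathcal Q$ such that every level-$\delta$ rule alarms with probability at most $\delta$ on i.i.d. $Q$ records.*

**Periodic refresh has a closed form.** Let $\pi=\mathrm{Beta}(n+1-k,k)$, $N=n+1$ and $\alpha=(N-k)/N$. Fix $L\ge1$ and $q\in(\alpha,1)$. With $\mathrm{kl}$ denoting the Bernoulli divergence, put
$$
c=\frac{N\alpha+Lq}{N+L},\qquad\theta=\log\frac{q(1-c)}{c(1-q)},\qquad J=N\,\mathrm{kl}(\alpha,c)+L\,\mathrm{kl}(q,c).
$$
Let $S_L(w)$ count the ones among the first $L$ symbols of $w$, and define
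$$
h_{L,q}(w)=\exp\{J+\theta(S_L(w)-Lq)\}.
$$

**Corollary 4.5 (Conformal certificates).**

(a) *The payoff $h_{L,q}$ has price at most one.*

(b) *Let the menu give $h_{L,q}$ weight $\beta$, and put $\Lambda=\log\{1/(\delta\omega_{\nu+1}\beta)\}$. Suppose each attempt after $\nu$ serves at least $L$ queries, each missed with conditional probability at least $q$. Then for every integer $d\ge\Lambda/J$,*
$$
\mathbb P(T^\star>\nu+d\mid T^\star>\nu)\le\exp\Big\{-\frac{2(dJ-\Lambda)^2}{dL\theta^2}\Big\}.
$$

(c) *Let $\mathcal Q$ consist of all laws on $\{0,1\}^L$ with $\mathbb E S\ge Lq$. Let $Z$ be $\mathrm{Bin}(L,x)$ with $x\sim\pi$. Then*
$$
I(\mathcal Q)=\sup_{t\ge0}\{tLq-\log\mathbb Ee^{tZ}\}\ \ge\ J\ \ge\ \frac{2NL}{N+L}(q-\alpha)^2 .
$$
*Moreover, $J/I(\mathcal Q)\to N/(N+1)$ as $q\downarrow\alpha$.*

### 4.4 The detection boundary is an average of allowances

Let $\mu$ be a law of epoch lengths on $\{0,1,\dots\}$ with mean $\bar\ell\in(0,\infty)$. Let $u(\gamma)$ and $\ell(\gamma)$ be the $(1-\gamma)$-quantiles of $\pi$ and $\mu$. For the Beta law, $u(\gamma)$ is the allowance that [DH] issue at level $\gamma$. Define
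$$
q^\star(\mu)=\frac1{\bar\ell}\int_0^1u(\gamma)\,\ell(\gamma)\,d\gamma .
$$
A sequence of records has *length profile* $\mu$ if the empirical law of its lengths converges to $\mu$ and their average converges to $\bar\ell$.

**Theorem 4.6 (Exact boundary).**

(a) *With a full menu, $\sup_iE_i^\star=\infty$ on every sequence of records that has length profile $\mu$ and satisfies*
$$
\limsup_{R\to\infty}\frac{\sum_{r\le R}S(W_r)}{\sum_{r\le R}|W_r|}>q^\star(\mu).
$$

(b) *Some null deployment almost surely has length profile $\mu$ and limiting miss frequency $q^\star(\mu)$. Hence no rule of level $\delta<1$ alarms on all the sequences in (a) if $q^\star(\mu)$ is replaced by a smaller number.*

**Why it matters: only uneven epochs raise the boundary.** For conformal certificates, the Cauchy–Schwarz inequality gives
$$
q^\star(\mu)\le\alpha+\sqrt{\frac{\alpha(1-\alpha)}{n+2}}\ \frac{\mathrm{sd}(\mu)}{\bar\ell}.
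$$
Equal lengths give $q^\star=\alpha$. If a fraction $\rho$ of attempts is deployed for equal times and the rest are discarded, then $q^\star=\rho^{-1}\int_0^\rho u(\gamma)\,d\gamma$. This is the exact cost of searching over calibration outcomes. For binary certificates with constant level $\gamma$ and allowance $b$, equal lengths give $q^\star=b+\gamma(1-b)$.

## 5 Comparison with budgeted composition

**A budgeted monitor cannot reach this boundary.** Fix $n$ and $k$, and run the monitor of [DH] with order-statistic allowances. Let the scores be stable through attempt $\nu$, and let every later query have conditional miss probability $q<1$.

**Proposition 5.1.** *The probability that this monitor ever alarms is at most $\delta_e+\delta_{\rm cal}$ in each of two cases: (a) $q\le u(\delta_{\rm cal})$, under any allocation of the budget; (b) the allocation is deterministic and $\nu$ is large enough.*

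*Proof.* In (a), $\gamma_r\le\delta_{\rm cal}$. In (b), $\gamma_r\to0$ and so $u(\gamma_r)\to1$. Either way $u(\gamma_r)\ge q$ for all $r>\nu$. The hypotheses of (1) therefore survive the change. ∎

**A numerical instance.** Appendix F of [DH] considers $n=100$, $k=91$, epochs of 500 queries, total level $.05$, and a shift to $q=.20$ at attempt 100. The reported detection rate within 5,000 queries is zero. It becomes $.999$ with blocks of 1,000.

Keep blocks of 100 and take any menu that gives $h_{500,\,.2}$ weight $.01$. Then $c=110/601$, $J>3.23$, $\theta<.11$ and $\Lambda<15.31$. Corollary 4.5(b) with $d=10$ shows that, given no earlier alarm, detection within 5,000 queries has probability above $.9999$.

Both monitors have level $.05$ under the stability assumption. The budgeted monitor's silence is correct for its own null, which by then excuses any miss rate up to $.286$. In (4), the amount of drift to excuse is the operator's choice and need not grow.

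**The earlier alarm can be kept at the same total level.** For the timing of their Algorithm 1, [DH, Appendix B] sharpen the bound in (1) to $\delta_e+\delta_{\rm cal}-\delta_e\delta_{\rm cal}$. Alarm when either $E_i\ge1/\delta_e$ or $E_i^\star\ge1/(\delta_e\delta_{\rm cal})$. Under stability, this rule has false-alarm probability at most $\delta_e+\delta_{\rm cal}$. On every path it fires no later than either component.

## 6 Conclusion

Lifetime false-alarm control under adaptive refresh needs neither a summable calibration budget nor growing calibration blocks. Validity holds for arbitrary timing and certificate laws.

The optimality results are narrower. They concern consecutive deployments and rules that read attempts and misses rather than raw scores, and the delay is optimal to first order. The full menu is infinite, so an implementation would use a finite menu of payoffs such as $h_{L,q}$. Optimal delay with overlapping attempts remains open.

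## Appendix A. Proofs

### A.1 Proof of Theorem 4.1

Let $U=(U_1,U_2,\dots)$, with $U_r=0$ for attempts never opened. Let $\Delta_i$ be the term added to $V_{i-1}(x)$ in (5), evaluated at $x=U$. Then $|\Delta_i|\le B_i$.

At an opening, $y\mapsto g_i(U,y)$ involves only completed grades. It is therefore a $\mathcal G_{i-1}$-measurable nondecreasing function, and (3) gives $\mathbb E[\Delta_i\mid\mathcal G_{i-1}]\le0$. At a query, $s_i(U)\ge0$ and $U_{r_i}$ are $\mathcal G_{i-1}$-measurable, and (4) gives the same inequality.

Fix integers $m$ and $C$, and let $\sigma=\tau\wedge m\wedge\inf\{i\ge0:B_{i+1}>C\}$. The event $\{\sigma\ge i\}$ lies in $\mathcal G_{i-1}$, and $|\Delta_i|\le C$ on it. Pathwise,
$$
\bar E_\sigma\le V_\sigma(U)\le1+\sum_{i=1}^m\mathbf 1\{\sigma\ge i\}\Delta_i .
$$
Hence $\mathbb E\bar E_\sigma\le1$. This step does not need $V_i(U)$ to be adapted, so attempts still in progress cause no difficulty.

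Let $C\to\infty$ and then $m\to\infty$. Fatou's lemma gives the first claim, and Tonelli's theorem extends it to convex combinations. Finally, stopping at the first crossing of a level $y<1/\delta$ bounds the probability of that crossing by $1/y$. Let $y\uparrow1/\delta$. ∎

### A.2 Proof of Corollary 4.2

We use one elementary fact, here and in A.3. If $v\ge v_0$ and $v\ge(1-p)v_0+pv_1$, then
$$
v_M\le v+(v_1-v_0)_+\,(M-p)\qquad\text{for }M\in\{0,1\}. \tag{8}
$$
Indeed, with $s=(v_1-v_0)_+$ we have $v\ge v_0+ps$ and $v_M\le v_0+Ms$.

*Part (a).* Put $\delta=\delta_e+\delta_{\rm cal}$ and $\chi_i(x)=\prod_{\text{queries }j\le i}\mathbf 1\{x_{r_j}=0\}$. Define
$$
\delta V_i(x)=\delta_eE_i\chi_i(x)+\Big(\delta_{\rm cal}-\sum_{r\le R_i}\gamma_r\Big)+\sum_{r\le R_i}\mathbf 1\{x_r>0\}.
$$
All three terms are nonnegative, and $V_0=1$. Condition (5) holds with $g_i(x,y)=\mathbf 1\{y>0\}/\delta$ and $s_i(x)=\delta_e\lambda_iE_{i-1}\chi_i(x)/\delta$. To see this at a query, note that equality holds if $\chi_i(x)=1$, and otherwise $V_i(x)\le V_{i-1}(x)$.

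If $x_r=0$ for all $r\le R_i$, then $\delta V_i(x)\ge\delta_eE_i$. Otherwise $\delta V_i(x)\ge1$. This proves (a).

*Balances for one attempt.* For (b) and (c) we construct bounded functions $\phi_{r,i}(y)\ge e_{r,i}$ with two properties.

1. At the step $i$ that opens $r$, the function $\phi_{r,i}$ is $\mathcal G_{i-1}$-measurable and nondecreasing, with $\pi_r$-mean one.
2. It changes only at queries served by $r$. At those, $\phi_{r,i}(y)\le\phi_{r,i-1}(y)+\zeta_i(y)(M_i-b_i\vee y)$ for a bounded $\mathcal G_{i-1}$-measurable function $\zeta_i\ge0$.

For a capped factor, take
$$
\phi_{r,i}(y)=\frac{E_{r,i}\mathbf 1\{y=0\}+\kappa_r\mathbf 1\{y>0\}}{1-\gamma_r+\gamma_r\kappa_r},\qquad\zeta_i(y)=\frac{\lambda_iE_{r,i-1}\mathbf 1\{y=0\}}{1-\gamma_r+\gamma_r\kappa_r}.
$$
Property 1 holds because $E_{r,i}=1\le\kappa_r$ at the opening. Property 2 holds with equality.

For a priced factor, take $\phi_{r,i}(y)=v_y(W_{r,i})/\Pi_{\pi_r}(h_r)$, which is at least $e_{r,i}$ by (6). The larger of the last two entries in (6) equals $\max_{0\le p\le x}\{(1-p)v_x(w0)+pv_x(w1)\}$. Backward induction thus shows that $v_x(w)$ is nondecreasing in $x$, which gives property 1. Property 2 follows from (6) and (8).

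*Part (b).* Let $V_i(x)=\prod_{r\le R_i}\phi_{r,i}(x_r)$. At an opening, use $g_i(x,y)=V_{i-1}(x)\phi_{r,i}(y)$, whose integral is $V_{i-1}(x)$. At a query, use
$$
s_i(x)=\zeta_i(x_{r_i})\prod_{r\le R_i,\ r\ne r_i}\phi_{r,i-1}(x_r).
$$
Sequential timing ensures that both involve only completed attempts. So $V$ is an account, and it dominates $\prod_re_{r,i}$. Each product in (7) has this form, with $h_r\equiv1$ for $r<m$.

*Part (c).* Let $V_i(x)=1+\sum_{r\le R_i}c_r\{\phi_{r,i}(x_r)-1\}$. Use $g_i(x,y)=c_r\phi_{r,i}(y)$ and $s_i(x)=c_{r_i}\zeta_i(x_{r_i})$. Neither involves another attempt's grade, so (5) holds under any timing. The function $V_i$ dominates the stated process. That process is nonnegative by the constraint imposed at the latest opening, because retired factors no longer change. ∎

### A.3 Proof of Theorem 4.3

Sufficiency is Theorem 4.1. For necessity, let $\mathsf A$ have level $\delta$. For a transcript $z$, let $x$ list candidate grades for its attempts. Write $z^\pi$ for $z$ extended by an opening and $z^{r,b,M}$ for $z$ extended by a query.

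Put $\psi_0(z,x)=\mathbf 1\{z\in\mathsf A\}$. Let $\psi_{m+1}(z,x)$ be the supremum of the countably many numbers
$$
\int\psi_m\big(z^\pi,(x,y)\big)\,\pi(dy)\qquad\text{and}\qquad(1-p)\,\psi_m(z^{r,b,0},x)+p\,\psi_m(z^{r,b,1},x), \tag{9}
$$
over all permitted $\pi$, $r$ and $b$, and over $p\in\{0,\,b\vee x_r\}$. Allowing every $p\in[0,b\vee x_r]$ does not change the supremum.

By induction, $\psi_m$ is Borel, takes values in $[0,1]$, is nondecreasing in $x$, and equals one on $\mathsf A$. In particular $\psi_1\ge\psi_0$, so $\psi_m$ increases to a limit $\psi$. By monotone convergence, $\psi(z,x)$ is at least each expression in (9) with $\psi$ in place of $\psi_m$.

Fix $m$ and $\eta>0$. We construct a sequential null deployment that draws each grade independently from its certificate law. With $j$ of its first $m$ steps left, it takes the first option, in a fixed enumeration, that comes within $\eta/m$ of $\psi_j$ at the current transcript and true grades. For a query, the option includes the miss probability $p$. After step $m$ it has no misses.

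Backward induction shows that this deployment enters $\mathsf A$ with probability at least $\psi_m(\varnothing)-\eta$. Since $m$ and $\eta$ are arbitrary, $\psi(\varnothing)\le\delta$.

Now put $V_i(x)=\psi(z_i,(x_1,\dots,x_{R_i}))/\delta$, so that $V_0\le1$. At the opening of attempt $r$, take
$$
g_i(x,y)=\psi\big(z_{i-1}^{\pi_r},(x_1,\dots,x_{r-1},y)\big)/\delta.
$$
Its integral is at most $V_{i-1}(x)$, which gives (5). At a query, (5) follows from (8) with $p=b_i\vee x_{r_i}$. All contracts and stakes are at most $1/\delta$. Finally, $V_i\equiv1/\delta$ when $z_i\in\mathsf A$. ∎

### A.4 Prices are dual to information

Write $\Pi=\Pi_\pi$.

**Lemma A.1.** *The infimum defining $I(\mathcal Q)$ is attained. For a full menu,*
$$
I(\mathcal Q)=\sup_j\ \min_{Q\in\mathcal Q}\ \mathbb E_Q\log\frac{h^{(j)}(W)}{\Pi(h^{(j)})}.
$$

*Proof.* Describe a member of $\mathcal N$ by the probabilities $f_w(x)$ that its record begins with $w$, given the grade $x$. They satisfy, $\pi$-almost everywhere,
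$$
f_\varnothing=1,\qquad0\le f_w\le1,\qquad f_{w0}+f_{w1}\le f_w,\qquad f_{w1}(x)\le x\,\{f_{w0}(x)+f_{w1}(x)\}.
$$
Conversely, every such family $f$ defines a law $P_f\in\mathcal N$. At $w$, continue with probability $(f_{w0}+f_{w1})/f_w$, and then miss with probability $f_{w1}/(f_{w0}+f_{w1})$, where $0/0=0$.

Give each coordinate $f_w$ the weak topology of $L^2(\pi)$. The set $\{0\le f_w\le1\}$ is weakly compact, and each constraint is weakly closed and convex. By Tychonoff's theorem, the families $f$ form a compact convex set $\mathcal K$.

Let $\mathcal Y$ be the vector space of logarithms of payoffs, with the supremum norm. These functions extend to infinite strings by truncation. For $g\in\mathcal Y$, put
$$
\Phi(Q,f;g)=\mathbb E_Qg-\log\mathbb E_{P_f}e^g .
$$
The last expectation is positive and is a finite linear combination of the integrals $\int f_w\,d\pi$. So $\Phi$ is continuous and convex in $(Q,f)$, and continuous and concave in $g$. Sion's (1958) minimax theorem applies to such a function on a product of convex sets when the first is compact. It gives
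$$
\min_{\mathcal Q\times\mathcal K}\ \sup_{\mathcal Y}\Phi=\sup_{\mathcal Y}\ \min_{\mathcal Q\times\mathcal K}\Phi .
$$

Consider the left side. By the variational formula on a finite set, the supremum over $g$ of depth $L$ is the divergence between the laws of the records truncated at $L$. Divergences along refining finite partitions that generate the $\sigma$-field increase to the full divergence (Gray, 2011). So the left side is $\min\mathrm{KL}(Q\|P_f)=I(\mathcal Q)$.

On the right side, $\max_f\mathbb E_{P_f}h=\Pi(h)$ for every payoff $h$. Indeed, (6) is the backward induction for this maximum at a fixed $x$, and the first maximizing entry of (6) is Borel in $x$. The right side is therefore $\sup_h\min_Q\mathbb E_Q\log\{h/\Pi(h)\}$.

Finally, $\Pi$ is monotone and positively homogeneous, so $|\log\Pi(h)-\log\Pi(h')|\le\|\log h-\log h'\|_\infty$. Rational-valued payoffs thus give the same supremum. ∎

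### A.5 Proof of Theorem 4.4

Write $I=I(\mathcal Q)$. If $I=0$, Lemma A.1 gives a law $Q\in\mathcal Q\cap\mathcal N$. Then i.i.d. $Q$ records come from a null deployment, which proves the last claim. From now on let $0<\eta<I<\infty$.

*Upper bound.* By Lemma A.1, there is a $j$ such that the variables $X_r=\log\{h^{(j)}(W_r)/\Pi(h^{(j)})\}$ satisfy
$$
\mathbb E[X_r\mid W_1,\dots,W_{r-1}]\ge I-\eta\qquad(r>\nu)
$$
under every change after $\nu$. They are bounded in absolute value by a constant $C_j$.

Let $\Lambda=\log\{1/(\delta\omega_{\nu+1}\beta_j)\}$, and let $\sigma$ be the first $d$ with $X_{\nu+1}+\dots+X_{\nu+d}\ge\Lambda$. Keeping one term of (7) shows that $T^\star\le\nu+\sigma$. Optional stopping gives, for every $m$,
$$
(I-\eta)\,\mathbb E[\sigma\wedge m\mid W_1,\dots,W_\nu]\le\Lambda+C_j .
$$
The event $\{T^\star>\nu\}$ depends only on $W_1,\dots,W_\nu$. Letting $m\to\infty$ therefore yields
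$$
D_H(T^\star)\le\frac1{I-\eta}\Big\{\log\frac{(H+e)\log^2(H+e)}{\delta\beta_j}+C_j\Big\}=(1+o(1))\frac{\log(H/\delta)}{I-\eta}.
$$

*A nearly least favorable null with finite epochs.* Let $(Q,P)$ attain $I$. The law $P$ may charge infinite records, so we modify it.

Choose integers $0\le m_1<m_2<\cdots$ with $Q(|W|>m_j)\le\eta2^{-j}$, and let $\varphi(l)=\#\{j:m_j<l\}$. Then $\varphi(0)=0$, $\varphi(l)\uparrow\infty$ and $\mathbb E_Q\varphi(|W|)\le\eta$. Truncate a $P$-record at an independent length that is at least $l$ with probability $e^{-\varphi(l)}$.

The truncated record is finite and still obeys the null. Its law $P'$ satisfies $P'(w)\ge e^{-\varphi(|w|)}P(w)$, so $\mathrm{KL}(Q\|P')\le I+\eta$.

*Lower bound.* Let $T$ have level $\delta$, and put $d=\lfloor\log(H/\delta)/(I+3\eta)\rfloor$. Let $\mathbb P_\infty$ be the null deployment with i.i.d. $P'$ records. Each finite value of $T$ lies in at most $d$ of the windows $(\nu,\nu+d]$, so
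$$
\sum_{\nu<H}\mathbb P_\infty(\nu<T\le\nu+d)\le d\delta .
$$
Also $\mathbb P_\infty(T>\nu)\ge1/2$. Hence some $\nu<H$ has $\mathbb P_\infty(T\le\nu+d\mid T>\nu)\le2d\delta/H$.

Let $\mathbb P_\nu$ have independent records, with law $P'$ up to attempt $\nu$ and law $Q$ afterwards. Put $Y=\sum_{r=\nu+1}^{\nu+d}\log\{Q(W_r)/P'(W_r)\}$. Each event $\{T\le r\}$ depends only on the first $r$ records. A change of measure on $\{Y\le d(I+2\eta)\}$ therefore gives
$$
\mathbb P_\nu(T\le\nu+d\mid T>\nu)\le e^{d(I+2\eta)}\,\frac{2d\delta}H+\mathbb P_\nu\big(Y>d(I+2\eta)\big).
$$
The first term is at most $2de^{-d\eta}$. The second tends to zero by the law of large numbers. Neither bound depends on $T$ or $\nu$, so $\inf_TD_H(T)\ge(1-o(1))d$.

The rule $T^\star$ has level $\delta$ by Corollary 4.2(b). Letting $\eta\downarrow0$ in the two bounds completes the proof. ∎

### A.6 Proof of Corollary 4.5

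For the payoff $e^{tS_L}$ with $t\ge0$, recursion (6) gives $v_x(w)=e^{tS(w)}(1-x+xe^t)^{L-|w|}$ when $|w|\le L$. Hence
$$
\Pi(e^{tS_L})=\int(1-x+xe^t)^L\,\pi(dx)=\mathbb Ee^{tZ}. \tag{10}
$$

*Part (a).* Put $A_p(x)=xp/c+(1-x)(1-p)/(1-c)$. We have $\theta>0$ and
$$
h_{L,q}=e^{N\mathrm{kl}(\alpha,c)}\Big(\frac qc\Big)^{S_L}\Big(\frac{1-q}{1-c}\Big)^{L-S_L}.
$$
So (10) gives $\Pi(h_{L,q})=e^{N\mathrm{kl}(\alpha,c)}\int A_q^L\,d\pi$. The choice of $c$ makes $LA_q+NA_\alpha=L+N$. The arithmetic–geometric mean inequality then gives $A_q^L\le A_\alpha^{-N}$.

Since $\pi=\mathrm{Beta}(N\alpha,N(1-\alpha))$, the substitution $y=x\alpha/\{cA_\alpha(x)\}$ yields
$$
\int A_\alpha^{-N}d\pi=\Big(\frac\alpha c\Big)^{-N\alpha}\Big(\frac{1-\alpha}{1-c}\Big)^{-N(1-\alpha)}=e^{-N\mathrm{kl}(\alpha,c)}.
$$
Therefore $\Pi(h_{L,q})\le1$.

*Part (b).* By (a) and (7), the event $T^\star>\nu+d$ implies
$$
\sum_{r=\nu+1}^{\nu+d}S_L(W_r)-dLq<-\frac{dJ-\Lambda}\theta .
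$$
The sum consists of $dL$ predictably selected binary variables, each with conditional mean at least $q$. Given the past, the Hoeffding–Azuma inequality bounds the probability of a shortfall $y\ge0$ by $e^{-2y^2/(dL)}$. This is the stated bound.

*Part (c).* Denote the supremum in the statement by $I'$. For $Q\in\mathcal Q$, $P\in\mathcal N$ and $t\ge0$, the variational formula and (10) give
$$
\mathrm{KL}(Q\|P)\ge t\,\mathbb E_QS_L-\log\mathbb E_Pe^{tS_L}\ge tLq-\log\mathbb Ee^{tZ}.
$$
So $I(\mathcal Q)\ge I'$.

For the reverse inequality, let $P\in\mathcal N$ serve exactly $L$ queries at miss rate $x$. Since $\alpha<q<1$, there is a $t>0$ for which the tilted law $Q\propto e^{tS}P$ has $\mathbb E_QS=Lq$. Then $Q\in\mathcal Q$ and $\mathrm{KL}(Q\|P)=tLq-\log\mathbb Ee^{tZ}\le I'$.

Part (a) states that $\theta Lq-\log\mathbb Ee^{\theta Z}\ge J$, so $I'\ge J$. The lower bound on $J$ follows from Pinsker's inequality and the identity
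$$
N(c-\alpha)^2+L(q-c)^2=\frac{NL}{N+L}(q-\alpha)^2.
$$
As $q\downarrow\alpha$, second-order expansions give
$$
J\sim\frac{NL}{N+L}\,\frac{(q-\alpha)^2}{2\alpha(1-\alpha)},\qquad I'\sim\frac{L^2(q-\alpha)^2}{2\operatorname{Var}Z}.
$$
The beta-binomial variance is $\operatorname{Var}Z=L\alpha(1-\alpha)(N+L)/(N+1)$, which gives the limit of $J/I'$. ∎

### A.7 Proof of Theorem 4.6

*Part (a).* First let $P\in\mathcal N$ have length law $\mu$, and let $U\sim\pi$ be its grade. Each served query is missed with conditional probability at most $U$. Hence
$$
\mathbb E_PS\le\sum_{j\ge1}\mathbb E\big[U\mathbf 1\{|W|\ge j\}\big]=\mathbb E\big[U|W|\big]\le\int_0^1u(\gamma)\ell(\gamma)\,d\gamma=\bar\ell\,q^\star(\mu). \tag{11}
$$
The second inequality is the Hardy–Littlewood rearrangement inequality.

Now fix a sequence as in (a), and let $\widehat Q_R$ be the empirical law of its first $R$ records. Pass to a subsequence along which the miss frequency tends to some $q>q^\star(\mu)$. There are finitely many records of each length, so the laws $\widehat Q_R$ are tight. Along a further subsequence they converge in total variation to a law $Q$ on $\mathcal W$, whose length law is $\mu$.

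Convergence of the mean lengths makes $|W|$ uniformly integrable under the $\widehat Q_R$. The same then holds for $S\le|W|$, so $\mathbb E_QS=q\bar\ell$. By (11), $Q\notin\mathcal N$.

The infimum in Lemma A.1 is attained, so $I(\{Q\})>0$. Hence, for some $j$, the bounded function $g=\log\{h^{(j)}/\Pi(h^{(j)})\}$ has $\mathbb E_Qg>0$. At the end of epoch $R$,
$$
E^\star\ge\omega_1\beta_j\exp\{R\,\mathbb E_{\widehat Q_R}g\},
$$
which tends to infinity along the subsequence.

*Part (b).* Let $\Gamma_1,\Gamma_2,\dots$ be independent uniforms, with $\Gamma_r$ drawn at attempt $r$. Give that attempt the grade $u(\Gamma_r)$, and let it serve $\ell(\Gamma_r)$ queries that are missed independently with probability $u(\Gamma_r)$. This deployment satisfies (3) and (4). By the strong law of large numbers, it has length profile $\mu$ and limiting miss frequency $q^\star(\mu)$. A level-$\delta$ rule stays silent on it with probability at least $1-\delta$. ∎

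## Appendix B. Related work

**Monitoring with an estimated reference.** The closest work is [DH], from which we take the model, the binary certificates and the problem. Podkopaev and Ramdas (2022) monitor one fixed model against a confidence bound on its source risk. Shaer et al. (2026) correct their bets by a confidence band for one reference sample, and Liu et al. (2026) study unknown change times in that setting. Kuang and Xia (2026) use the exact Pólya-urn law of ranks against one sample. They also prove a power ceiling at a fixed calibration size. Our monitors escape such a ceiling by pooling evidence across blocks.

**Products of evidence.** Multiplying conditional e-values across studies is the optional continuation of Grünwald et al. (2024). Gauthier et al. (2025) apply it to conformal batches with one test point each. Here the operator decides, after seeing a block, whether and for how long to use it. Choe and Ramdas (2024) study stopping in a finer filtration and restore validity with general adjusters. Recursion (6) instead computes the exact cost of that freedom in the present model. The cap in (2) follows the censoring idea of Huber (1965), which Saha and Ramdas (2024) use to build supermartingales.

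**Completeness and optimality.** Ramdas et al. (2020) represent valid sequential tests through infima of martingales. Theorem 4.3 is in that spirit and identifies the two trades that suffice here. Lemma A.1 is a version, for this null, of the duality between growth rate and information projection (Grünwald et al., 2024; Larsson et al., 2025). The change of measure in A.5 follows Lai (1998). Start-time mixtures appear in [DH] and in Saha and Ramdas (2026), who also give horizon-dependent lower bounds. The quantity $J$ is the generalized Jensen–Shannon divergence of Gutman (1989), and the pooled rate $c$ also appears in the two-sample e-values of Turner et al. (2024).

## References

- Choe, Y. J. and Ramdas, A. (2024). Combining evidence across filtrations. arXiv:2402.09698.
- [DH] Dubey, P. and Huo, X. (2026). Certified adaptive refresh: Anytime-valid monitoring for federated conformal RAG. arXiv:2605.29139.
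- Gauthier, E., Bach, F. and Jordan, M. I. (2025). E-values expand the scope of conformal prediction. arXiv:2503.13050.
- Gray, R. M. (2011). *Entropy and Information Theory*, 2nd ed. Springer.
- Grünwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. *J. R. Stat. Soc. B* 86.
- Gutman, M. (1989). Asymptotically optimal classification for multiple tests with empirically observed statistics. *IEEE Trans. Inf. Theory* 35.
- Huber, P. J. (1965). A robust version of the probability ratio test. *Ann. Math. Statist.* 36.
- Kuang, Q. and Xia, Y. (2026). Anytime-valid distribution shift detection via predictive rank martingales. arXiv:2609.00536.
- Lai, T. L. (1998). Information bounds and quick detection of parameter changes in stochastic systems. *IEEE Trans. Inf. Theory* 44.
- Larsson, M., Ramdas, A. and Ruf, J. (2025). The numeraire e-variable and reverse information projection. *Ann. Statist.* 53.
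- Liu, T., Prinster, D. and Orabona, F. (2026). Monitoring for shifts at unknown times: Parameter-free conditional conformal martingales. arXiv:2610.17343.
- Podkopaev, A. and Ramdas, A. (2022). Tracking the risk of a deployed model and detecting harmful distribution shifts. *ICLR*.
- Ramdas, A., Ruf, J., Larsson, M. and Koolen, W. (2020). Admissible anytime-valid sequential inference must rely on nonnegative martingales. arXiv:2009.03167.
- Saha, A. and Ramdas, A. (2024). Huber-robust likelihood ratio tests for composite nulls and alternatives. arXiv:2408.14015.
- Saha, A. and Ramdas, A. (2026). Non-partitioned e-detectors for nonparametric sequential change detection. arXiv:2607.28322.
- Shaer, S., Bar, Y., Prinster, D. and Romano, Y. (2026). Testing for distribution shifts with conditional conformal test martingales. *ICML*; arXiv:2602.13848.
- Sion, M. (1958). On general minimax theorems. *Pacific J. Math.* 8.
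- Turner, R., Ly, A. and Grünwald, P. (2024). Generic e-variables for exact sequential k-sample tests that allow for optional stopping. *J. Statist. Plann. Inference* 230.
- Vovk, V. (2012). Conditional validity of inductive conformal predictors. *ACML*.
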